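# Individually Private Averaging Consensus with One Random Bit or None: Constructions and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much noise a network must generate to compute the exact average of its private values while bounding the mutual information between any one value and the view of any one curious node. The method of Fereydounian, Mokhtari, Pedarsani and Hassani draws $2m-n$ continuous noise variables on a network with $n$ nodes and $m$ links, and is private if the network has no generalized leaf. We take independent standard Gaussian values, known exactly to their owners, and allow messages of any length. On every connected network without a generalized leaf, other than a cycle, we show that one random bit in the whole network brings the leakage arbitrarily close to the minimum that any exact protocol must incur. With no random bit, the excess over this minimum can be made $O(\log n/n)$, but not arbitrarily small. Among exact protocols with finite leakage and finite noise entropy, the optimal expected time to reach accuracy $\epsilon$ on these networks is $(1+o(1))\log\log(1/\epsilon)/\log\lambda$, where $\lambda$ is the spectral radius of the non-backtracking matrix. On a cycle, no such protocol converges even geometrically. The lower bounds hold for arbitrary nonlinear protocols.

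## 1 Introduction

In the averaging consensus problem, nodes exchange messages with their neighbors until each of them knows the mean of their values [1]. The classical iteration discloses every value to the neighbors of its owner, and the usual remedy is noise. Independent noise gives differential privacy but moves the limit [2]. Noise that cancels over time [3] or across links [4] keeps the limit exact.

Fereydounian, Mokhtari, Pedarsani and Hassani [5] model the values as random variables. They measure privacy by the mutual information between one value and everything that one other node ever observes; see also [6]. Their method, PPAC, splits each value into noisy fragments and then runs the classical iteration. In the Gaussian case its leakage is finite on networks without a *generalized leaf*, and it reaches accuracy $\epsilon$ in expected time $O(\log(1/\epsilon))$. It draws $2m-n$ continuous noise variables. We determine how far this amount can be reduced.

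One might expect infinite noise entropy to be necessary. Exact consensus moves infinitely many digits of each value out of its node, and these digits need masks. The literature on private computation points the same way. One random bit suffices for the parity of single input bits [7], and randomness can be amortized to some extent [8], but the randomness needed for a totally private sum grows with the number of digits [9]. Further bounds appear in [10, 11]. A node also cannot use its own low-order digits as free noise, because mutual information charges for every digit that is disclosed. The deterministic consensus method of [12] guarantees non-identifiability, which does not bound mutual information.

The results in [7–11] protect the inputs jointly, whereas the measure of [5] protects them one at a time. Under that measure, the digits of one node can mask those of another. Using data in place of noise goes back to weakly secure network coding [13] and noiseless database privacy [14]. The difficulty here is that the digits serving as masks must themselves be transported privately, past every possible adversary, and are later part of the data being summed. We show that masks can be produced faster than this transport consumes them.

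Our contributions are the following. They concern independent standard Gaussian values and *admissible* networks, a class that contains all connected networks without a generalized leaf and all 2-connected networks on at least four nodes.

1. On every admissible network other than a cycle, we construct an exact protocol that uses one random bit and comes within any $\delta>0$ of the least possible leakage. A deterministic version comes within $O(\log n/n)$. We prove that deterministic protocols cannot come arbitrarily close.
2. On the same networks, we determine the optimal convergence time of exact protocols with finite leakage and finite noise entropy, including its leading constant. The number of correct digits can grow by a factor $\lambda$ per round, and no faster.
3. On cycles, we prove that finite leakage and geometric convergence together require infinite noise entropy.

Our protocol is nonlinear, its messages are finite but grow with time, and it reads arbitrarily deep digits of the values. It protects single values from single nodes. Proposition 6.6 shows that finite noise entropy cannot protect all values jointly. The results therefore describe what the privacy measure of [5] does and does not require.

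**Notation.** Logarithms are natural unless a base is shown. We write $H$ for entropy, $\mathcal I$ for mutual information, $\oplus$ for addition modulo 2, and $\mathbf 1$ for the all-ones vector. Vector inequalities are entrywise. The length of a list $A$ is $|A|$.

## 2 Preliminaries

**Graph Theory.** Let $G=(V,E)$ be a simple connected graph with $n\ge2$ nodes and $m$ edges, and let $N_k$ be the set of neighbors of $k$. As in [5], a *generalized leaf* is a pair of distinct nodes $j,i$ such that every node of $N_j\setminus\{i\}$ has degree two and is adjacent to $i$.

We call $G$ *admissible* if, for every node $i$, every component of $G-i$ has at least three nodes. Then $n\ge4$ and all degrees are at least two. A component with one or two nodes always produces a generalized leaf. Hence every graph without a generalized leaf is admissible.

**Matrix Theory.** A walk $(w_0,\dots,w_r)$ is *non-backtracking* if $w_{l+1}\ne w_{l-1}$ for all $l$. The non-backtracking matrix $B$ is indexed by the $2m$ directed edges. Its entry $B_{(j,k),(\ell,j)}$ is 1 when $\ell\neq k$, and all other entries are 0.

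If $G$ has minimum degree at least two and is not a cycle, then $B$ is irreducible [15, Proposition 2.3]. In that case every row sum is at least 1 and some row sum is at least 2, so the spectral radius $\lambda$ exceeds 1. Let $\mathbf f$ be the Perron vector, with $B\mathbf f=\lambda\mathbf f$ and smallest entry 1. For a $d$-regular graph, $\lambda=d-1$.

**Information Theory.** We use the following consequence of the data processing inequality for relative entropy. Suppose a map sends the uniform law on a finite set $\mathcal A$ to the uniform law on a finite set $\mathcal B$. If $X\in\mathcal A$ has image $Y$, then

$$\log|\mathcal B|-H(Y)\le \log|\mathcal A|-H(X). \tag{1}$$

We also use Gaussian hypercontractivity [16] in its two-function form. If $X,Y$ are jointly Gaussian standard variables with correlation in $[0,\rho]$, then for nonnegative $f,g$,

$$\mathbb E[f(X)g(Y)]\le\|f(X)\|_{1+\rho}\,\|g(Y)\|_{1+\rho}. \tag{2}$$

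## 3 Problem Setup

Node $k$ holds a value $u_k$ and a noise variable $\xi_k$, which may be constant. Put $\omega_k=(u_k,\xi_k)$, $S_K=\sum_{k\in K}u_k$, $S=S_V$ and $u^*=S/n$.

**Assumption 3.1.** All the variables $u_k$ and $\xi_k$ are independent, and each $u_k$ is standard Gaussian.

This assumption is in force throughout.

**Protocol model.** In each synchronous round, every node sends each neighbor a message over a private link. The message is an arbitrary measurable function, possibly real-valued, of the sender's $\omega_k$ and the messages it received earlier.

The *view* $\mathfrak D_k(t)$ consists of $\omega_k$ and the messages received through round $t$, and $\mathfrak D_k=\mathfrak D_k(\infty)$. The estimate $v_k(t)$ is a function of $\mathfrak D_k(t)$. A protocol is *exact* if $v_k(t)\to u^*$ almost surely for all $k$. As in [5], $t_\epsilon$ is the first $t$ with $\|\mathbf v(t)-u^*\mathbf 1\|_2\le\epsilon$.

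The *noise entropy* is $\sum_kH(\xi_k)$, which is infinite for continuous noise. A protocol is *deterministic* if its noise entropy is zero.

**Adversary model.** Nodes are honest but curious and do not collude. The graph and the protocol are public.

**Privacy model.** For $i\neq j$, the leakage of node $j$ at node $i$ is $\pi_i^{(j)}=\mathcal I(\mathfrak D_i;u_j)$, as in [5]. A protocol is *private* if all leakages are finite.

Some leakage is forced by exactness. The next lemma is the rectangle argument of communication complexity [17].

**Lemma 3.2.** *In an exact protocol, for every proper subset $K\subset V$, the sum $S_K$ is almost surely a function of the messages exchanged between $K$ and $V\setminus K$.*

Let $C_i$ consist of $u_i$ and the sums $S_K$ over the components $K$ of $G-i$. By Lemma 3.2, $\mathfrak D_i$ determines $C_i$. So if $K$ is the component containing $j$, every exact protocol on an admissible network satisfies

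$$\pi_i^{(j)}=\frac12\log\frac{|K|}{|K|-1}+\mathcal I(\mathfrak D_i;u_j\mid C_i). \tag{3}$$

The first term is the unavoidable leakage. It is about $1/(2n)$ on a 2-connected network. The *excess leakage* of the protocol is $\max_{i\ne j}\mathcal I(\mathfrak D_i;u_j\mid C_i)$.

## 4 Private Consensus from One Bit

In this section $G$ is admissible and is not a cycle. Fix adjacent nodes $s,s'$ such that $G-s'$ is connected. For example, $s'$ can be a leaf of a spanning tree.

To *read a digit*, node $k$ evaluates $\lfloor2^pu_k\rfloor\bmod2$ at a position $p$. Each reading has its own public position, fixed in advance by Lemma 6.1.

The protocol circulates one-bit *tokens*. A token is indexed by a non-backtracking walk $w=(s,s',\dots)$ and is sent along the last edge of $w$. Its *parent* $w^-$ is $w$ without its last node. Its value is

$$y_w=y_{w^-}\oplus a_w, \tag{4}$$

where $a_w$ is a digit newly read by the sender. The starting value $y_{(s)}=\beta$ is a *seed* bit held by $s$. Thus a node never returns a token to the neighbor it came from, and adds one of its own digits to every copy it passes on.

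Given $\delta\in(0,1]$, we choose an integer $L$ and define, for $t=t_0+q$ with $q\ge0$,

$$r_t=\left\lfloor\frac{L\lambda^q}{2(q+1)^2}\right\rfloor,\qquad \nu_t=\left\lfloor\frac{r_t}{3n}\right\rfloor .$$

The starting round $t_0$ is defined below. Since $\lambda>1$, we can take $L$ so large that

$$n\sum_{t\ge t_0}2^{-\nu_t}\le\delta/2. \tag{5}$$

Next we fix a finite family $\mathcal W$ of non-backtracking walks starting with $(s,s')$. We require that none is a prefix of another, and that $\lceil Lf_e\rceil$ of them end with each directed edge $e$. Such a family exists. The number of these walks of length $r$ tends to infinity with $r$, so we may take enough distinct walks of one length and extend each to a prescribed edge by irreducibility. Let $t_0$ be the largest length in $\mathcal W$.

---

**Algorithm 1**

**Seed-Phase.** Node $s$ obtains $\beta$, either as a fair random bit or as in Section 4.1. Rounds are counted from the end of this phase.

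**Spreading-Phase.** For each proper prefix of length $r\geq1$ of a walk in $\mathcal W$, its token is sent in round $r$. The tokens of the walks in $\mathcal W$ are sent in round $t_0$.

**Consensus-Phase.** After receiving the tokens of round $t\ge t_0$, each node $k$ does the following, with $\nu=\nu_t$ and $M=2^{3\nu}$.

1. It *retires* the first $r_t$ tokens from each neighbor. In round $t+1$ it forwards every other token, using (4), to all neighbors except the token's sender.
2. It makes $r_t$ *coins*. The $l$-th coin is the sum modulo 2 of a newly read digit of $u_k$ and the $l$-th retired tokens from two fixed distinct neighbors.
3. It uses disjoint groups of coins as the binary digits of a dither $d_k\in\{0,\dots,2^\nu-1\}$ and of masks $\Gamma_{k\ell}\in\mathbb Z_M$, $\ell\in N_k$. It sends $\Gamma_{k\ell}$ to $\ell$ in round $t+1$.
4. With $x_k=\lfloor2^{2\nu}u_k\rfloor\bmod M$, it floods through the network the value
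$$z_k=x_k+d_k+\sum_{\ell\in N_k}(\Gamma_{\ell k}-\Gamma_{k\ell})\pmod M .$$
5. It sets $v_k(t+n)=Y/(n2^{2\nu})$, where $Y\in[-M/2,M/2)$ represents $\sum_\ell z_\ell$ modulo $M$. Earlier estimates are 0.

---

Summations started in different rounds run in parallel. Steps 3 and 4 use the modular link masks of [4]. The dither hides the rounding errors, which would otherwise leak a constant amount in every summation. Step 3 needs at most $3n\nu_t\le r_t$ coins.

There are always enough tokens to retire. Let $\boldsymbol\tau_t$ count the tokens sent on each directed edge in round $t$. Then $\boldsymbol\tau_{t+1}=B(\boldsymbol\tau_t-r_t\mathbf 1)$. Since $\mathbf 1\le\mathbf f$ and $\boldsymbol\tau_{t_0}\ge L\mathbf f$, induction gives, for $t=t_0+q$,

$$\boldsymbol\tau_t-r_t\mathbf 1\ \ge\ L\lambda^q\Big(1-\sum_{l=1}^{q+1}\frac1{2l^2}\Big)\mathbf f\ >\ 0 .$$

### 4.1 A Seed Without Noise

Let $\kappa=\lfloor\log_2(n-2)\rfloor$. The nodes run at most $\lceil\log_2n\rceil$ trials, each in a reserved block of $n$ rounds.

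In a trial, every node other than $s$ and $s'$ reads $\kappa+1$ digits. Its *symbol* is the last digit if the first $\kappa$ are all zero, and is blank otherwise. The symbols are flooded through $G-s'$.

The trials stop as soon as one of them produces a non-blank symbol. The seed $\beta$ is then the non-blank symbol of the lowest-numbered node. If all trials fail, $\beta=0$.

## 5 Main Results

We first summarize the results. Sections 6 and 7 give the formal statements.

**Theorem 5.1 (informal).** *Let $G$ be admissible and let Assumption 3.1 hold.*

1. *If $G$ is not a cycle, one random bit suffices for an exact protocol with arbitrarily small excess leakage (Theorem 6.3).*
2. *If $G$ is not a cycle, a deterministic exact protocol has excess leakage $O(\log n/n)$ (Theorem 6.4). The excess leakage of every deterministic exact protocol is at least a positive constant depending only on $G$ (Theorem 6.5).*
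3. *If $G$ is not a cycle, both protocols have $\mathbb E[t_\epsilon]=(1+o(1))\log_\lambda\log(1/\epsilon)$. This is optimal among exact private protocols with finite noise entropy (Theorems 7.1 and 7.2).*
4. *If $G$ is a cycle, no exact private protocol with finite noise entropy has $\mathbb E[t_\epsilon]=O(\log(1/\epsilon))$ (Theorem 7.3).*

The construction rests on one observation. Fix an adversary $i$ and a victim $j$. A token that $i$ receives from a third node contains a fresh digit of that node. A token that $i$ receives from $j$ has, apart from the very first token, a parent that $j$ received from a third node, because tokens do not backtrack. So the tokens seen by $i$ look like independent fair bits even when $u_j$ is known. Meanwhile the tokens multiply at rate $\lambda$, and the surplus supplies the masks.

The converse shows that every protocol obeys the same rule. Up to the leakage and the noise entropy, the entropy that $j$ sends to $k$ is at most the entropy that $j$ has received from its other neighbors. This is a recursion with matrix $B$.

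On a cycle $\lambda=1$, and the recursion still permits a constant number of new digits per round. To exclude this we use a monotone potential, which shows that each round eventually carries a vanishing amount of information about the average.

## 6 Privacy Analysis

### 6.1 Fresh Digits and Anchors

List the digit readings of Algorithm 1 in order of use as $a_1,a_2,\dots$. Let $t(l)$ be the round of $a_l$, with $t(l)=0$ in the seed phase. Let $X_t=(x_k)_{k\in V}$ be the rounded values summed in round $t$, and let $X_t$ be constant for $t<t_0$.

**Lemma 6.1.** *For every $\eta>0$, the positions can be chosen so that the following holds. For every $l$, and all distinct nodes $i,j$ other than the owner of $a_l$,*

$$H\big(a_l\mid C_i,u_j,X_1,\dots,X_{t(l)},a_1,\dots,a_{l-1}\big)\ge\log2-\eta2^{-l}.$$

Now fix $i\ne j$, and let $w$ be a token received by $i$. Its *anchor* is $w$ if its sender is not $j$, and is $w^-$ if its sender is $j$. The only token left without an anchor is $(s,s')$, in the case $(j,i)=(s,s')$. We use the following lists.

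- $A_0$ is what $i$ sees in the seed phase, together with $y_{(s,s')}$ if $(j,i)=(s,s')$.
- $A_t$, for $t\ge1$, lists the values of the tokens received by $i$ whose anchors are sent in round $t$.
- $R_t$ lists the coins made in round $t$ by nodes other than $i$.
- $\mathbf a_t$ lists the digits read in round $t$ by nodes other than $i$ and $j$.
- $\mathcal F_t$ consists of $C_i$, $u_j$, $\beta$, $X_1,\dots,X_t$ and all digits read before round $t$.

**Lemma 6.2.** *For $t\ge1$ and every fixed value of $\mathcal F_t$, the pair $(A_t,R_t)$ is the image of $\mathbf a_t$ under a surjective affine map over $\mathbb F_2$.*

Thus the other nodes' coins look fresh to node $i$ even given its tokens, the victim's value and the data being summed.

### 6.2 Formal Statement of Privacy Results

**Theorem 6.3.** *Let $G$ be admissible and not a cycle, and let $\delta\in(0,1]$. With a fair random seed and suitable digit positions, Algorithm 1 has excess leakage at most $\delta$.*

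By (3), no exact protocol has a leakage smaller than this by more than $\delta$, however much noise it uses.

**Theorem 6.4.** *Let $G$ be admissible and not a cycle. With the seed of Section 4.1, $\delta=1/n$ and suitable digit positions, Algorithm 1 is deterministic and has excess leakage at most $c\log n/n$. Here $c$ is an absolute constant.*

The next theorem shows that the random bit in Theorem 6.3 cannot be removed.

**Theorem 6.5.** *Let $G$ be admissible. Let $k_{\min}\ge3$ be the smallest size of a component of any $G-i$, and put $\rho=k_{\min}^{-1/2}$. Every deterministic exact protocol has excess leakage at least*

$$10^{-13}\,m^{-1/(1-\rho)} .$$

On 2-connected networks $\rho=(n-1)^{-1/2}$, so this bound is $\Omega(1/m)$. On bounded-degree 2-connected networks other than cycles, the optimal deterministic excess leakage therefore lies between $\Omega(1/n)$ and $O(\log n/n)$.

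Finally, it is essential that the values are protected one at a time.

**Proposition 6.6.** *On any connected network with $n\ge3$, every exact protocol with finite noise entropy has a node $i$ with $\mathcal I(\mathfrak D_i;u_1,\dots,u_n\mid u_i,S)=\infty$.*

## 7 Convergence Analysis

In this section $\epsilon\to0$, and implied constants may depend on the network and the protocol.

**Theorem 7.1.** *Let $G$ be admissible and not a cycle. With either seed, Algorithm 1 is exact, and*

$$\mathbb E[t_\epsilon]\le\log_\lambda\log(1/\epsilon)+O(\log\log\log(1/\epsilon)).$$

**Theorem 7.2.** *Let $G$ be admissible and not a cycle. Every exact private protocol with finite noise entropy satisfies*

$$\mathbb E[t_\epsilon]\ge\log_\lambda\log(1/\epsilon)-O(1).$$

**Theorem 7.3.** *On a cycle of any length $n\ge3$, every exact private protocol with finite noise entropy satisfies $t_\epsilon/\log(1/\epsilon)\to\infty$ in probability.*

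Cycles with $n\geq5$ have no generalized leaf, so PPAC is private and converges geometrically on them. Combining the results gives a characterization.

**Corollary 7.4.** *An admissible network has an exact private protocol with finite noise entropy and $\mathbb E[t_\epsilon]=O(\log(1/\epsilon))$ if and only if it is not a cycle. When such a protocol exists, it can be taken deterministic.*

**Remark 7.5.** The time in Theorem 7.1 is not directly comparable with that of PPAC, which is restricted to a linear iteration. With continuous masks and real messages, flooding finishes in finitely many rounds. Theorems 7.1 and 7.2 measure the delay caused by finite noise entropy.

## 8 Conclusion

For Gaussian values and the individual leakage measure of [5], one random bit replaces all the noise of PPAC on every admissible network except a cycle. Without that bit, finite leakage is still attainable, but the minimum leakage cannot be approached. The non-backtracking spectral radius determines the optimal speed.

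We leave three questions open:

- whether long cycles admit exact private protocols with finite noise entropy and slower than geometric convergence;
- what happens on networks with a triangle attached at a single node, which are not admissible;
- the exact order of the optimal deterministic excess leakage.

## Appendix A: Proofs

### A.1 Lemma 3.2

*Proof.* Let $X=(\omega_k)_{k\in K}$ and $Y=(\omega_k)_{k\notin K}$. Let $T$ list the messages crossing the cut, in an order compatible with the rounds. Each of them is a function of the earlier ones and of just one of $X$ and $Y$.

Conditioning on such a message preserves the conditional independence of $X$ and $Y$. By induction and martingale convergence, $X$ and $Y$ are independent given $T$.

The view of a node outside $K$ is a function of $(Y,T)$. By exactness so is $S$, and hence so is $S_K$. But $S_K$ is also a function of $X$. Given $T$, it is therefore independent of itself, and so is almost surely constant. ∎

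### A.2 Lemma 6.1

*Proof.* We choose the positions one at a time. Let $k$ own $a_l$, and fix distinct $i,j$ other than $k$.

By admissibility, the component of $G-i$ containing $k$ contains a node other than $k$ and $j$. So the conditional law of $u_k$ given $(C_i,u_j)$ has a density. The remaining conditioning variables are already defined and take finitely many values. Conditioning on them as well leaves a law that almost surely has a density.

If $U$ has a density, then $\Pr(\lfloor2^pU\rfloor\text{ is odd})\to1/2$ as $p\to\infty$. This is clear for step densities, and follows in general by approximation in $L^1$.

By bounded convergence, the conditional entropy in the lemma tends to $\log2$ as the position of $a_l$ tends to infinity. There are finitely many pairs $(i,j)$, so one sufficiently large position serves all of them. ∎

### A.3 Lemma 6.2

*Proof.* All digits of $u_i$ and $u_j$, and all tokens sent before round $t$, are functions of $\mathcal F_t$. By (4), every entry of $(A_t,R_t)$ is therefore a sum of entries of $\mathbf a_t$ and a function of $\mathcal F_t$. It suffices to give each entry a digit of $\mathbf a_t$ that occurs in it and in no other entry.

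*Entries of $A_t$.* The sender of an anchor is neither $i$ nor $j$. This is clear if the anchor is the token itself. Otherwise the anchor is the parent of a token sent from $j$ to $i$. It is then received by $j$, and its sender is not $i$ because the walk does not backtrack.

The entry of $A_t$ equals the anchor's digit plus a function of $\mathcal F_t$, and we assign that digit to it. Distinct tokens have distinct anchors, since a token received by $j$ has at most one child sent to $i$. An anchor is either received by $i$ or forwarded, so it enters no coin in $R_t$.

*Coins of a node $k\notin\{i,j\}$.* Assign the digit of $u_k$ that was read for this coin.

*Coins of $j$.* The two retired tokens in the coin come from distinct neighbors of $j$, so at least one has a sender outside $\{i,j\}$. Assign that token's digit. The token is retired by $j$, so it is not an anchor, and it enters no other coin. ∎

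### A.4 Theorems 6.3 and 6.4

We first prove a bound that holds for either seed.

**Lemma A.1.** *With the positions of Lemma 6.1, for all $i\neq j$,*

$$\mathcal I(\mathfrak D_i;u_j\mid C_i)\le\mathcal I(A_0;u_j\mid C_i)+\eta+\delta/2 .$$

*Proof.* A random seed is independent of the values, and the seed of Section 4.1 is a function of earlier digits. So Lemma 6.1 and the chain rule give

$$H(\mathbf a_t\mid\mathcal F_t)\ge|\mathbf a_t|\log2-\eta_t,\qquad\sum_t\eta_t\le\eta. \tag{6}$$

Consider the summation of round $t\ge t_0$, with $\nu=\nu_t$. For $k\ne i$, let $z_k'$ be $z_k$ with the masks on the link $\{k,i\}$ omitted, if that link exists. Choose one node $k_K$ in each component $K$ of $G-i$.

Let $Q_t$ consist of:

- the masks $\Gamma_{ki}$ for $k\in N_i$;
- the values $z'_k$ for $k\ne i$;
- the dithers $d_k$ of all nodes other than $i$ and the chosen nodes $k_K$.

For $t<t_0$, let $Q_t$ be empty. Then $Q_t$ is a function of $(X_t,R_t)$.

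The coins of node $i$ are functions of $u_i$ and its tokens. Hence $\mathfrak D_i$ is a function of $u_i$, $A_0$ and the pairs $(A_t,Q_t)$, $t\geq1$. Moreover, $A_0$ and the pairs with index below $t$ are functions of $\mathcal F_t$. The chain rule gives

$$\mathcal I(\mathfrak D_i;u_j\mid C_i)\le\mathcal I(A_0;u_j\mid C_i)+\sum_{t\ge1}\big[H(A_t,Q_t\mid C_i)-H(A_t,Q_t\mid\mathcal F_t)\big]. \tag{7}$$

Fix $X_t$, and suppose for the moment that $R_t$ is uniform. Each component $K$ is connected, so the masks inside it contribute a uniform zero-sum vector of $\mathbb Z_M^K$. Therefore $Q_t$ is uniform on the set of tuples that satisfy, for every $K$,

$$\sum_{k\in K}z_k'-\sum_{k\in K\setminus\{k_K\}}d_k\ \in\ \sum_{k\in K}x_k+\{0,\dots,2^\nu-1\}\pmod M. \tag{8}$$

The size $\Omega_t$ of this set does not depend on $X_t$. By Lemma 6.2, for each value of $\mathcal F_t$, the map $\mathbf a_t\mapsto(A_t,Q_t)$ sends the uniform law to the uniform law on a set of size $2^{|A_t|}\Omega_t$. So (1) and (6) give

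$$H(A_t,Q_t\mid\mathcal F_t)\ge|A_t|\log2+\log\Omega_t-\eta_t .$$

On the other hand, $\sum_{k\in K}x_k\equiv\lfloor2^{2\nu}S_K\rfloor-e\pmod M$ for some $0\le e<|K|$. Given $C_i$, the left side of (8) therefore has at most $2^\nu+|K|$ possible values. It follows that

$$H(A_t,Q_t\mid C_i)\le|A_t|\log2+\log\Omega_t+\sum_K\log(1+|K|2^{-\nu}).$$

Thus the $t$-th term of (7) is at most $\eta_t+n2^{-\nu_t}$. For $t<t_0$, the same argument with $\Omega_t=1$ bounds it by $\eta_t$. Summing over $t$ and using (5) proves the lemma. ∎

*Proof of Theorem 6.3.* With a fair random seed, $A_0$ is empty, or is $\beta$, or is $\beta$ plus a digit of $u_s$. In each case it is independent of all the values. Apply Lemma A.1 with $\eta=\delta/2$. ∎

*Proof of Theorem 6.4.* Let $\mathbf b_k$ be the digits reserved for node $k$ in the seed phase. A superscript $\circ$ refers to the ideal law under which all these digits are independent and fair.

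By Lemma 6.1 and Pinsker's inequality, two things hold as $\eta\to0$. The joint law of the seed digits tends to the ideal law. The conditional law, given $(C_i,u_j)$, of the seed digits not owned by $i$ or $j$ tends to uniform in expected total variation. Since the alphabets are fixed and finite, the entropies below converge to their ideal values.

Put $p=2^{-\kappa}$, so that $1/(n-2)\le p<2/(n-2)$. Under the ideal law, a trial fails with probability $(1-p)^{n-2}\le1/2$. So the expected number of trials is at most 2, and all trials fail with probability at most $1/n$. One symbol has entropy at most $p\log(2e/p)$.

Suppose $i\ne s'$. Then $A_0$ is a function of the list $\Phi$ of symbols in the executed trials, and

$$\mathcal I(A_0;u_j\mid C_i)\le H(\Phi\mid\mathbf b_i)-H(\Phi\mid C_i,u_j)\ \longrightarrow\ \mathcal I^\circ(\Phi;\mathbf b_j\mid\mathbf b_i).$$

By the chain rule over trials, each executed trial contributes at most the entropy of the symbol of $j$. The limit is therefore at most $2p\log(2e/p)=O(\log n/n)$.

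Suppose $i=s'$. Then $A_0$ is empty unless $j=s$, in which case it is $\beta$ plus a digit of $u_s$. Neither $s$ nor $s'$ contributes a symbol, so

$$\mathcal I(A_0;u_s\mid C_i)\le\log2-H(\beta\mid C_i,u_s)\ \longrightarrow\ \log2-H^\circ(\beta).$$

Under the ideal law, $\beta$ is fair given that some trial succeeds. The limit is therefore at most $(\log2)/n$.

Lemma A.1, with $\delta=1/n$ and $\eta$ small enough, completes the proof. ∎

### A.5 Theorem 6.5

The following lemma is used in all the remaining lower bounds.

**Lemma A.2.** *For a private protocol with finite noise entropy, there is $c_0<\infty$ such that $\mathcal I(\mathfrak D_k;\omega_j)\le c_0$ for all $j\ne k$. Moreover, every message is discrete and has finite entropy.*

*Proof.* The first claim follows from $\mathcal I(\mathfrak D_k;\omega_j)\le\pi_k^{(j)}+H(\xi_j)$.

For the second, use induction on the round. Let $\mu$ be a message from $j$ to $k$, and let $T$ list all messages of earlier rounds. Every finite quantization $\tilde\mu$ of $\mu$ satisfies

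$$H(\tilde\mu)=\mathcal I(\tilde\mu;\omega_j)+H(\tilde\mu\mid\omega_j)\le c_0+H(T).$$

A variable whose finite quantizations have uniformly bounded entropy is discrete and has finite entropy. ∎

*Proof of Theorem 6.5.* We may assume that the protocol is private. List its messages as $\mu_1,\mu_2,\dots$ in an order compatible with the rounds. By Lemma A.2 they are discrete.

**A default execution.** Define the *default value* of $\mu_\ell$ recursively, as a most likely value given that all earlier messages take their default values. Let $\mathcal G_\ell$ be the event that the first $\ell$ messages are default.

Since the protocol is deterministic, $\mathcal G_\ell$ is a product event $\{u_k\in U_k^\ell\text{ for all }k\}$. At step $\ell$ only the sender's set changes. It loses a subset $J_\ell$, whose Gaussian measure we call $b_\ell$. Thus $\Pr(\mathcal G_\ell^c)\le b_1+\dots+b_\ell$.

On $\bigcap_\ell\mathcal G_\ell$, the estimates of node 1 depend only on $u_1$. Exactness then makes $S$ a function of $u_1$ on this event, so the event has probability zero.

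Put $\theta=(10^{-4}m^{-\rho})^{1/(1-\rho)}\le10^{-4}$, and let $\ell$ be the first index with $b_1+\dots+b_\ell\ge\theta$.

**An informative event.** We claim that there are a directed edge $(j,i)$, a set $J$ of Gaussian measure $b$, an event $\mathcal E$ observable by $i$, and an event $\mathcal H$ such that

$$\frac{\theta}{2m}\le b\le\frac23,\quad \Pr(\mathcal H)\le2\theta,\quad \Pr(u_j\in J,\ \mathcal E)\ge(1-2\theta)b,\quad \mathcal E\subseteq\{u_j\in J\}\cup\mathcal H. \tag{9}$$

*Case 1: $b_\ell\le\theta$.* Take $\mathcal H=\mathcal G_\ell^c$. For a directed edge $(j,i)$, let $J$ be the union of the disjoint sets $J_{\ell'}$, $\ell'\le\ell$, that belong to messages on this edge. Choose the edge so that $b\ge\theta/(2m)$.

Let $\mathcal E$ be the event that some message on this edge among the first $\ell$ is not default. Then $\mathcal E\subseteq\mathcal H$. If $u_j\in J$ and $u_k\in U_k^\ell$ for all $k\ne j$, the first non-default message lies on this edge, so $\mathcal E$ occurs. Independence of the values gives (9).

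*Case 2: $b_\ell>\theta$.* Let $\mu_\ell$ go from $j$ to $i$, and take $\mathcal H=\mathcal G_{\ell-1}^c$. The possible values of $\mu_\ell$ after a default history partition $U_j^{\ell-1}$.

If $b_\ell\le2/3$, let $J=J_\ell$. Otherwise every part has measure less than $1/3$, and we let $J$ be a union of parts with total measure in $[1/3,2/3]$. Let $\mathcal E$ be the event that $\mu_\ell$ takes one of the corresponding values. On $\mathcal G_{\ell-1}$, this event coincides with $\{u_j\in J\}$, and (9) follows again.

**Comparison with a resampled value.** Let $K$ be the component of $G-i$ containing $j$. With an independent standard Gaussian $\zeta$, put

$$u_j'=S_K/|K|+\sqrt{1-1/|K|}\;\zeta .$$

Given $C_i$, this variable has the law of $u_j$ and is independent of $\mathfrak D_i$. So $\mathcal I(\mathfrak D_i;u_j\mid C_i)$ is the relative entropy of the law of $(u_j,\mathfrak D_i)$ with respect to that of $(u'_j,\mathfrak D_i)$.

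The correlation between $u_j'$ and $S_K/\sqrt{|K|}$ is $|K|^{-1/2}\le\rho$. For any event $\mathcal A$ determined by the values, apply (2) with $g=\Pr(\mathcal A\mid S_K)$. This gives

$$\Pr(u_j'\in J,\ \mathcal A)\le\big(b\Pr(\mathcal A)\big)^{1/(1+\rho)}.$$

Using (9) and $\rho\le1/\sqrt3$, we obtain

$$\frac{\Pr(u_j'\in J,\ \mathcal E)}{b}\le b^{\frac{1-\rho}{1+\rho}}+(2\theta b^{-\rho})^{\frac1{1+\rho}}\le0.9+0.02 .$$

The last step uses $b\le2/3$ and $2\theta b^{-\rho}\le4\theta^{1-\rho}m^\rho=4\cdot10^{-4}$. By contrast, $\Pr(u_j\in J,\ \mathcal E)\ge0.99b$.

Relative entropy is at least $(\sqrt P-\sqrt{P'})^2$, where $P$ and $P'$ are the two probabilities of any event. Therefore

$$\mathcal I(\mathfrak D_i;u_j\mid C_i)\ge(\sqrt{0.99}-\sqrt{0.92})^2\,b\ge10^{-3}\frac{\theta}{2m}\ge10^{-13}m^{-1/(1-\rho)},$$

where we used $1/(1-\rho)<2.37$. ∎

### A.6 Proposition 6.6

*Proof.* Suppose that all these conditional mutual informations are finite. Since $n\geq3$, the protocol is then private, and Lemma A.2 applies.

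Let $T$ be any finite initial part of the messages on a link $\{i,j\}$. Then

$$H(T\mid u_i,S)\le\mathcal I(\mathfrak D_i;u_1,\dots,u_n\mid u_i,S)+\sum_kH(\xi_k),$$

and the same holds with $j$ in place of $i$. Also,

$$H(T\mid S)=H(T\mid u_i,S)+\mathcal I(T;u_i\mid S)\le H(T\mid u_i,S)+H(T\mid u_j,S)+\mathcal I(u_i;u_j\mid S).$$

The right side is bounded independently of the length of $T$. So the collection of all messages has finite entropy given $S$.

By Lemma 3.2 with $K=\{1\}$, this collection determines $u_1$. But the law of $u_1$ given $S$ is continuous, a contradiction. ∎

### A.7 Theorem 7.1

*Proof.* Consider the summation of round $t$, with $\nu=\nu_t$. The masks cancel, so $Y$ is congruent modulo $M$ to

$$\tilde Y=\sum_k\big(\lfloor2^{2\nu}u_k\rfloor+d_k\big),\qquad\text{where } |\tilde Y-2^{2\nu}S|\le n2^\nu .$$

By (5), $2^\nu\ge2n$. Hence, if $|S|\le2^{\nu-2}$, then $|\tilde Y|<M/2$ and $Y=\tilde Y$. In that case $|v_k(t+n)-u^*|\le2^{-\nu}$ for every $k$. Since $\nu_t\to\infty$, the protocol is exact.

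The error vector has norm at most $\epsilon$ once

$$\nu_t\ge\max\{\log_2(\sqrt n/\epsilon),\ 2+\log_2|S|\}.$$

By the definition of $\nu_t$, for $x\geq3$ we have $\nu_t\ge x$ for all $t\ge\log_\lambda x+2\log_\lambda\log x+O(1)$. The term involving $S$ adds only $O(1)$ in expectation, and the seed phase has fixed length. The stated bound follows. ∎

### A.8 Theorem 7.2

We first relate accuracy to information.

**Lemma A.3.** *For any protocol, any node $i$, and $\sqrt n(t+1)\epsilon<1$,*

$$\Pr(t_\epsilon\le t)\,\log\frac1{\sqrt n(t+1)\epsilon}\le\mathcal I(\mathfrak D_i(t);S)+\log2 .$$

*Proof.* If $t_\epsilon\le t$, then $S$ lies within $n\epsilon$ of one of the $t+1$ points $nv_i(0),\dots,nv_i(t)$. The density of $S$ is at most $(2\pi n)^{-1/2}$. Under the product of the laws of $S$ and $\mathfrak D_i(t)$, this event therefore has probability at most $\sqrt n(t+1)\epsilon$. Apply data processing to its indicator. ∎

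*Proof of Theorem 7.2.* All entropies below are finite by Lemma A.2. We use causally conditioned entropies, as in the theory of directed information [18].

Fix a directed edge $(j,k)$. In round $\tau$, let $Z_\tau$ be the message from $j$ to $k$, let $Y_\tau$ be the message from $k$ to $j$, and let $X_\tau$ list the other messages received by $j$. A superscript denotes the history up to that round. Define

$$h_{jk}(t)=\sum_{\tau\le t}H(Z_\tau\mid Z^{\tau-1},Y^{\tau-1}).$$

Adding $\omega_j$ to the conditioning lowers this sum by at most the mutual information between $\omega_j$ and the messages on the link. By Lemma A.2,

$$h_{jk}(t+1)\le c_0+\Sigma,\qquad\Sigma=\sum_{\tau\le t+1}H(Z_\tau\mid Z^{\tau-1},Y^{\tau-1},\omega_j).$$

The history $Z^{t+1}$ is a function of $(X^t,Y^t,\omega_j)$. So $H(Z^{t+1},Y^t\mid\omega_j)\le H(X^t,Y^t\mid\omega_j)$. Expanding both sides by the chain rule gives

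$$\Sigma+\sum_{\tau\le t}H(Y_\tau\mid Z^\tau,Y^{\tau-1},\omega_j)\le\sum_{\tau\le t}H(Y_\tau\mid X^{\tau-1},Y^{\tau-1},\omega_j)+\sum_{\tau\le t}H(X_\tau\mid X^{\tau-1},Y^{\tau},\omega_j).$$

Since $Z^\tau$ is a function of $(X^{\tau-1},Y^{\tau-1},\omega_j)$, each $Y_\tau$ term on the left is at least the corresponding term on the right. The same triple determines all messages on the links of $j$ before round $\tau$. Hence

$$\Sigma\le\sum_{\ell\in N_j\setminus\{k\}}h_{\ell j}(t).$$

In vector form, we have shown that

$$\mathbf h(t+1)\le c_0\mathbf 1+B\,\mathbf h(t),\qquad\mathbf h(0)=0 .$$

Since $\mathbf 1\le\mathbf f$, induction gives $\mathbf h(t)\le c_0\frac{\lambda^t-1}{\lambda-1}\mathbf f$. Consequently,

$$\mathcal I(\mathfrak D_i(t);S)\le\mathcal I(\omega_i;S)+\sum_{\ell\in N_i}h_{\ell i}(t)=O(\lambda^t).$$

Put $\Lambda=\log(1/\epsilon)$. For small $\epsilon$ and $t\le\log_\lambda\Lambda$, Lemma A.3 gives $\Pr(t_\epsilon\le t)=O(\lambda^t/\Lambda)$. Summing $\Pr(t_\epsilon>t)$ over these $t$ yields $\mathbb E[t_\epsilon]\ge\log_\lambda\Lambda-O(1)$. ∎

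### A.9 Theorem 7.3

*Proof.* Number the nodes modulo $n$. List the messages in an order compatible with the rounds, with $2n$ messages per round.

Let $T_k^\ell$ consist of the messages on the link $\{k,k+1\}$ among the first $\ell$, and put $\mathcal V_k^\ell=(\omega_k,T_{k-1}^\ell,T_k^\ell)$. Each $T_k^\ell$ has finite entropy by Lemma A.2.

**A monotone potential.** For a random variable $Z$, define

$$\Delta_Z(\ell)=\sum_kH(T_k^\ell\mid Z)-\sum_kH(T_{k-1}^\ell,T_k^\ell\mid\omega_k,Z).$$

Suppose the next message $\mu$ is sent to node $k$ over a link with history $T$. The first sum grows by $H(\mu\mid T,Z)$. In the second sum the sender's term is unchanged, and the receiver's term grows by $H(\mu\mid\mathcal V_k^\ell,Z)\le H(\mu\mid T,Z)$. So $\Delta_Z$ is nondecreasing.

By exactness, $(T_k^\ell,S)$ is a function of $\mathfrak D_{k+1}$. Hence

$$\Delta_S(\ell)\le\sum_k\mathcal I(T_k^\ell;\omega_k\mid S)\le\sum_k\mathcal I(\mathfrak D_{k+1};\omega_k)\le nc_0 .$$

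Fix $\eta>0$. Since $\Delta_S$ is nondecreasing and bounded, we can choose $\ell_0$ so that it grows by at most $\eta$ after step $\ell_0$.

**Removing the initial information.** Each $\mathcal I(S;\mathcal V_k^{\ell_0})$ is finite. It is also the limit of $\mathcal I(\lfloor2^pS\rfloor;\mathcal V_k^{\ell_0})$ as $p\to\infty$. We can therefore choose $Z=\lfloor2^pS\rfloor$, which has finite entropy, such that

$$\sum_k\mathcal I(S;\mathcal V_k^{\ell_0}\mid Z)\le\eta .$$

Define

$$\Psi(\ell)=\sum_k\mathcal I(S;\mathcal V_k^\ell\mid Z)-\sum_k\mathcal I(S;T_k^\ell\mid Z).$$

Since $Z$ is a function of $S$, expanding the mutual informations gives

$$\Psi(\ell)=\sum_k\mathcal I(S;\omega_k\mid Z)+\Delta_S(\ell)-\Delta_Z(\ell).$$

We have $\Psi(\ell_0)\le\eta$. Afterwards $\Delta_S$ grows by at most $\eta$, and $\Delta_Z$ does not decrease. So $\Psi(\ell)\le2\eta$ for all $\ell\ge\ell_0$.

**Information per message.** On a cycle, the nodes can be matched with the links in either direction. Thus

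$$\Psi(\ell)=\sum_k\mathcal I(S;\mathcal V_k^\ell\mid T_k^\ell,Z)=\sum_k\mathcal I(S;\mathcal V_k^\ell\mid T_{k-1}^\ell,Z).$$

All terms are nonnegative, so each is at most $2\eta$ for $\ell\ge\ell_0$.

The next message is a function of its sender's $\mathcal V_k^\ell$. It therefore raises the conditional information $\mathcal I(S;T\mid Z)$ of its link by at most $2\eta$. For every node $i$ and $\ell\ge\ell_0$,

$$\mathcal I(S;\mathcal V_i^\ell)\le H(Z)+\mathcal I(S;T_i^\ell\mid Z)+2\eta\le H(Z)+\eta+2\eta(\ell+1).$$

Since $\eta$ was arbitrary, $\mathcal I(\mathfrak D_i(t);S)=o(t)$.

Finally, fix any constant $c>0$ and apply Lemma A.3 with $t=\lceil c\log(1/\epsilon)\rceil$. This gives $\Pr(t_\epsilon\le c\log(1/\epsilon))\to0$, as claimed. ∎
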